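# A Surplus Proof of the Logarithmic Regret of DELOFF, with a Correction to Its Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** The DELOFF scheme of Zhu et al. learns to assign the tasks of unmanned aerial vehicles (UAVs) to edge nodes. Under a positive reward gap, its main theorem bounds the regret against half the optimum by a logarithmic term plus an explicit constant. We give a short proof based on one observation: the assignment stage exceeds half the optimum by a full reward gap, and this surplus pays for the expected estimation error. The theorem involves a parameter $H_{max}$, which the source describes in two inequivalent ways. If it is the largest number of UAVs that the system can serve at once, we obtain the published inequality exactly. If it is the ratio of the largest capacity to the smallest task, we obtain the published logarithmic term with a possibly larger additive constant. A counterexample shows that the published inequality is false in general under this second reading. These statements value local computing at zero, as the scheme's assignment rule does.

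**Keywords:** computation offloading; multi-arm bandit; generalized assignment; approximation regret

## 1. Introduction

UAVs that share edge nodes must learn the value of each node while respecting its capacity. DELOFF [1] does this in epochs. Each epoch has $T_1$ slots of exploration, $T_2$ slots of assignment, and an exploitation stage whose length doubles from one epoch to the next. For $H$ UAVs, $K$ nodes and rewards at most $\bar r$, Theorem 1 of [1] asserts that the regret against half the optimum satisfies

$$\tilde{\mathcal R}(T)\le (T_1+T_2)\frac{H\bar r}{2}\log_2(T+2)+4H^2K\bar r. \tag{1}$$

The length $T_1$ is set using a reward gap $g_{min}>0$ and a parameter $H_{max}$.

The published proof aims to show that the assignment stage makes the same choices on the estimated rewards as on the true ones. This raises three issues:

(a) **Two runs.** The runs are compared through four auxiliary objective values, and the approximation guarantee of the true run is used without proof.

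(b) **An unproved separation.** The step after Equation (46) of [1] needs competing knapsack solutions to differ in value by $g_{min}$. The definition of $g_{min}$ does not separate such subset sums.

(c) **Two meanings of $H_{max}$.** It is introduced as a capacity ratio, which bounds the load of one node. The same sentence identifies it with the largest number $N$ of UAVs that the whole system can serve at once.

We analyze only the run that the algorithm performs. Our contributions, for the model of Section 3 and $g_{min}>0$, are as follows:

- We show directly that estimates with maximum error $\varepsilon$ produce an assignment $\boldsymbol\xi$ whose expected reward $U(\boldsymbol\xi)$ satisfies $2U(\boldsymbol\xi)\ge U^*+g_{min}-(3N+2)\varepsilon$, where $U^*$ is the optimum.
- Taking expectations gives the logarithmic term of (1) under either meaning of $H_{max}$. It gives all of (1) when $3N+2\le5H_{max}$, in particular when $H_{max}=N$. The proof needs no second run, knapsack separation, external approximation theorem, or split into successful and failed epochs.
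- We show that (1) can fail when $H_{max}$ is only the capacity ratio. Under that reading we do not prove the printed constant for every instance, and it cannot be proved.

Section 2 reviews related work, and Section 3 gives the model. Section 4 contains the algorithm and the complete proof. Section 5, which that proof does not need, discusses the hypotheses and gives the counterexample. Section 6 concludes.

## 2. Related Work

The closest predecessor of DELOFF is H-DEBO, by Wang, Ye and Lui [2]. It has the same three stages, improvement rule and half-optimal benchmark, and comes with a logarithmic regret bound. Epochs with doubling exploitation were used earlier in multi-player bandits, for example by Bistritz and Leshem [3].

The assignment stage is the algorithm of Cohen, Katzir and Raz [4], who proved its factor 2 by the local-ratio method. Our telescoping step is the usual analysis of locally greedy algorithms, which goes back to Fisher, Nemhauser and Wolsey [5]; see also Goundan and Schulz [6].

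Several studies analyze learning with an approximation algorithm. Kong et al. [7] compare the learner with the greedy run on the true means. Perrault [8] bounds approximation regret through exactly solved subproblems. Nie et al. [9] use guarantees that degrade linearly with the estimation error. Quinn and Aggarwal [10] obtain regret independent of the horizon when the benchmark factor is strictly below the achievable one.

Thus, the factor 2, robustness to errors and the use of slack are all known ideas. Our addition is that the slack is already present in DELOFF: the last UAV to be moved supplies it.

## 3. System Model and Problem Formulation

### 3.1. System Model

There are $H\ge2$ UAVs and a set $\mathcal K=\{1,\dots,K\}$ of nodes. UAV $h$ has a task of size $c_h>0$, and node $k$ has capacity $C_k$. A set of UAVs is *admissible* at $k$ if it fits the capacity and meets any further restrictions, namely pre-screening and the limit of one UAV per helper terminal. Our upper bound uses only that subsets of admissible sets, including the empty set, are admissible. A pair $(h,k)$ is admissible if $\{h\}$ is admissible at $k$.

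When $k$ serves $h$, a reward is drawn from a fixed distribution with mean $u_{h,k}$, independently of earlier slots. Rewards lie in $[\underline r,\bar r]\subset[0,\infty)$, and $\Delta_r=\bar r-\underline r>0$. The index $0$ denotes local computing. As in the improvement rule, Equation (32) of [1], it has value $u_{h,0}=0$. Section 5.2 considers the alternative convention.

### 3.2. Problem Formulation

An assignment $\mathbf a\in\{0,\dots,K\}^H$ is *feasible* if every node receives an admissible set. Its value is $U(\mathbf a)=\sum_hu_{h,a_h}$. Let $\mathbf a^*$ be an optimal feasible assignment, with value $U^*$. Let $N$ be the largest number of UAVs offloaded by a feasible assignment, and exclude the trivial case $N=0$. If $r_h(t)$ is the reward of UAV $h$ in slot $t$, the regret of [1] is

$$\tilde{\mathcal R}(T)=\sum_{t=1}^T\Big(\frac{U^*}{2}-\sum_{h=1}^H\mathbb E[r_h(t)]\Big). \tag{2}$$

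Each slot contributes at most $H\bar r/2$, and its contribution may be negative.

## 4. Bandit Learning for Task Offloading

### 4.1. The DELOFF Algorithm

Epoch $i=1,2,\dots$ has three stages.

(1) **Exploration.** Every admissible pair is sampled at least $\rho$ times. This takes $T_1=K\rho$ slots if $H<K$, and $T_1=(K+H)\rho$ slots otherwise. For definiteness, in slot $t$ of the stage, UAV $h$ uses the node congruent to $h+t$ modulo $\max\{H,K\}$, if that node exists and the pair is admissible. The estimate $\tilde r^{(i)}_{h,k}$ is the average of all samples so far, including exploitation samples, and $\tilde r^{(i)}_{h,0}=0$.

(2) **Assignment.** Start with $\boldsymbol\xi=\mathbf 0$. In round $k=1,\dots,K$, node $k$ selects an admissible set maximizing the sum of the improvements $\tilde r^{(i)}_{h,k}-\tilde r^{(i)}_{h,\xi_h}$, with arbitrary tie-breaking. Each selected UAV sets $\xi_h=k$. This takes $T_2=K$ slots.

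(3) **Exploitation.** The final assignment, which is feasible, is played for $2^i$ slots.

### 4.2. Regret Analysis

The gap $g_{min}$ of [1] is the smallest absolute value of the following quantities, where $h\ne h'$ and $j,j',k,k'\in\mathcal K$:

$$\begin{aligned}
&u_{h,j}-(u_{h',j}-u_{h',k}),\\
&(u_{h,j}-u_{h,j'})-(u_{h',j}-u_{h',k})&&(j\ne j'\ne k),\\
&u_{h,k}-u_{h,k'}&&(k\ne k').
\end{aligned} \tag{3}$$

As in Equation (33) of [1], the first line allows $j=k$, and it then equals $u_{h,k}$. Together with the third line, this gives the only property of the gap that we need:

$$|u_{h,k}-u_{h,k'}|\ge g_{min}\qquad\text{for distinct }k,k'\in\{0,\dots,K\}. \tag{4}$$

The source specifies $T_1$ up to rounding. We round as its proof does.

**Theorem 1.** *Assume $g_{min}>0$. For any $H_{max}>0$, set*

$$\rho=\Big\lceil\frac{25H_{max}^2\Delta_r^2}{2g_{min}^2}\Big\rceil,\qquad i_0=\Big(\frac{3N+2}{5H_{max}}\Big)^2\ln(2eHK).$$

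*Then, for every $T\ge1$,*

$$\tilde{\mathcal R}(T)\le(T_1+T_2)\frac{H\bar r}{2}\log_2(T+2)+2^{i_0}H\bar r=O(\log T). \tag{5}$$

*If $3N+2\le5H_{max}$, in particular if $H_{max}=N$, then (1) holds.*

**Proof.** *Exploration.* Let $\varepsilon_i$ be the largest error $|\tilde r^{(i)}_{h,k}-u_{h,k}|$ over admissible pairs. Since the sample counts are random, we use the maximal form of Hoeffding's inequality. For averages $\bar X_n$ of i.i.d. variables with mean $u$ in an interval of length $\Delta_r$, it states that

$$\Pr(\exists n\ge n_0:\ |\bar X_n-u|>x)\le2e^{-2n_0x^2/\Delta_r^2}.$$

(This is Ville's inequality [11] applied to $\exp(n[\pm4x(\bar X_n-u)-2x^2]/\Delta_r^2)$, which are supermartingales by Hoeffding's lemma [12].)

Each estimate uses at least $i\rho$ samples, so a union bound gives

$$\mathbb E\Big[\frac{2i\rho\,\varepsilon_i^2}{\Delta_r^2}\Big]\le\int_0^\infty\min\{1,2HKe^{-y}\}\,dy=\ln(2eHK).$$

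By Jensen's inequality and the choice of $\rho$,

$$\mathbb E[\varepsilon_i]\le\frac{g_{min}}{5H_{max}}\sqrt{\frac{\ln(2eHK)}{i}}. \tag{6}$$

*Assignment.* Write $v=\tilde r^{(i)}$ and $V(\mathbf a)=\sum_hv_{h,a_h}$, and let $\boldsymbol\xi$ be the final assignment. Let $p_h$ be the estimated value of the position of $h$ just before round $a_h^*$, with $p_h=v_{h,0}$ if $a_h^*=0$. A maximizing set contains no negative improvement, so $p_h\le v_{h,\xi_h}$.

Node $k$ could have selected $\{h:a_h^*=k,\ v_{h,k}>p_h\}$, and the improvements actually selected telescope to $V(\boldsymbol\xi)$. Hence $V(\boldsymbol\xi)\ge\sum_h\max\{v_{h,a_h^*}-p_h,0\}$, which rearranges to

$$2V(\boldsymbol\xi)-V(\mathbf a^*)\ge\sum_h\big(v_{h,\xi_h}-\min\{p_h,v_{h,a_h^*}\}\big). \tag{7}$$

Every summand is nonnegative. We claim that the sum is at least $g_{min}-2\varepsilon_i$, and may assume that this number is positive. By (4), all admissible pairs then have positive estimates, so some round selects a UAV. Let $\ell$ be the last such round, and let $h$ be selected in it, so that $\xi_h=\ell$.

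- If $a_h^*\le\ell$, then $p_h=v_{h,k}$ for some $k<\ell$, and $p_h\le v_{h,\ell}$.
- If $a_h^*>\ell$, then round $a_h^*$ selected nobody although it could have selected $h$, so $v_{h,a_h^*}\le v_{h,\ell}$.

In both cases, one argument of the minimum is an estimate $v_{h,k}\le v_{h,\ell}$ with $k\ne\ell$. By (4), these two estimates differ by at least $g_{min}-2\varepsilon_i$, which proves the claim. Since $|U-V|\le N\varepsilon_i$ on feasible assignments,

$$2U(\boldsymbol\xi)-U^*\ge g_{min}-(3N+2)\varepsilon_i. \tag{8}$$

*Exploitation.* By (6) and (8), $\mathbb E[U(\boldsymbol\xi)]\ge U^*/2$ whenever $i\ge i_0$. The exploitation slots of these epochs therefore contribute at most zero to (2). Earlier epochs have fewer than $2^{i_0+1}$ exploitation slots in total.

At least $2^i-2$ slots precede epoch $i$, so at most $\log_2(T+2)$ epochs begin by time $T$. Charging $H\bar r/2$ to every exploration, assignment and early exploitation slot gives (5). If $3N+2\le5H_{max}$, then $2^{i_0}\le2\cdot2^{\ln(2HK)}\le4HK$, which gives (1). □

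## 5. Discussion on the Hypotheses

### 5.1. Separated Knapsack Values

For completeness, we record what the argument of [1] gives when its separation step is made a hypothesis. Suppose admissible sets have at most $H_{max}$ members. Suppose also that, in the run on the true means, each selected set beats every alternative by at least $g_{min}$.

If $\varepsilon_i\le g_{min}/(5H_{max})$, then from a common current assignment, the total improvement of each set is misestimated by at most $2g_{min}/5$. The two runs therefore agree by induction, and (8) with zero error gives $U(\boldsymbol\xi)\ge U^*/2$. A larger error has probability at most $2HKe^{-i}$. Exploitation thus costs at most $H^2K\bar r\sum_{i\ge1}(2/e)^i<4H^2K\bar r$, and (1) holds.

### 5.2. Local Computing as an Arm

Suppose instead that local computing has its own reward, is counted among the $K$ arms, is explored like them, and is included in (3). Modify the improvement rule so that it subtracts the local estimate when $\xi_h=0$. For this variant, (1) holds whenever $g_{min}>0$ and $H_{max}\ge1$.

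Indeed, the selected improvements now sum to $V(\boldsymbol\xi)-V(\mathbf 0)$, so the derivation of (7) gives $2V(\boldsymbol\xi)-V(\mathbf a^*)\ge V(\mathbf 0)$. The first line of (3) gives $u_{h,0}\ge g_{min}$. Hence

$$2U(\boldsymbol\xi)-U^*\ge H(g_{min}-4\varepsilon_i).$$

By (6), the right side has nonnegative expectation for $i\ge\ln(2eHK)$, and the proof ends as before.

### 5.3. Failure of the Published Constant for the Capacity Ratio

We return to the algorithm of Section 4.1.

**Proposition 1.** *There is an instance with $g_{min}>0$ and rewards in $[0,1]$ for which (1) fails at some $T$ when $H_{max}=\max_kC_k/\min_hc_h$.*

The instance makes many nodes commit a small error each, and together these errors exceed the surplus.

**Proof.** *The instance.* Let $m$ be a large multiple of 4, and put $L=m^8$, $M=2mL$ and $\delta=4m/L$. The nodes, in order, are

$$A_1,B_1,\dots,A_L,B_L,B_{L+1}.$$

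Each $A_s$ has capacity 1 and each $B_s$ has capacity $m$, with no further restrictions. For $1\le s\le L$, there are UAVs $x_s,y_{s,1},\dots,y_{s,m}$ of size 1. One more UAV, $z$, has size $m$. Thus $H_{max}=m$ and $H\ge K$.

Give $B_s$ the label $\beta_s=2(L-s)+3$, and give $A_s$ the label $\alpha_s=(m-1)\beta_s+\beta_{s-1}$, where $\beta_0=0$. All labels lie in $\{1,\dots,M-1\}$. They are distinct: the $B$-labels are odd, $\alpha_1$ is odd and exceeds them, and $\alpha_s=m\beta_s+2$ is even for $s\ge2$. For $1\le s\le L$, define

$$P_s=M+\alpha_s,\qquad Q_s=2M+\beta_s,\qquad Z_s=\sum_{s'=1}^{s}(mQ_{s'}-P_{s'})=(2m-1)Ms+\beta_s.$$

Measure mean rewards in units of $\gamma=1/Z_L$. The mean of each pair is the label of its node, except for the pairs in Table 1.

**Table 1.** Exceptional means, for $1\le s\le L$ and $1\le l\le m$.

| UAV | Node | Mean, in units of $\gamma$ |
|---|---|---|
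| $x_s$ | $A_s$ | $P_s+\delta$ |
| $y_{s,l}$ | $A_s$ | $P_s$ |
| $y_{s,l}$ | $B_s$ | $Q_s$ |
| $z$ | $B_s$ | $Z_s$ |
| $z$ | $B_{L+1}$ | $Z_L-2$ |

The pairs $(y_{s,l},A_s)$ have independent Bernoulli rewards. All other rewards are deterministic.

*The gap.* Apart from $\delta$, every mean is congruent modulo $M$ to the label of its node. Each expression in (3) is then congruent to a label or to a difference of distinct labels, so it is a nonzero integer. Restoring $\delta$ changes it by at most $2\delta\le1/2$. Since some mean equals $\gamma$, we obtain $\gamma/2\le g_{min}\le\gamma$ and $\rho=\Theta(m^2/\gamma^2)$. In particular, $H,K,T_1,T_2$ and $1/\gamma$ are bounded by polynomials in $m$.

*The assignment.* Let $E_i$ be the event that, for every $s$, some $y_{s,l}$ has an estimate above $\gamma(P_s+\delta)$ at $A_s$ in epoch $i$. On $E_i$, we show by induction on $s$ that $A_s$ selects such a UAV and $B_s$ selects $z$.

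At $A_s$, the UAVs $y_{s,l}$ are still unassigned, and every other unit UAV has improvement at most $P_s+\delta$. This proves the first assertion.

At $B_s$, the improvement of $z$ is $mQ_s-P_s$. The $m-1$ unassigned UAVs $y_{s,l}$ have improvement $Q_s$ each. The one at $A_s$ has improvement below $Q_s-P_s$, and all other unit UAVs have improvement at most $\beta_s<Q_s-P_s$. Every set of at most $m$ unit UAVs therefore has total improvement below $mQ_s-P_s$, so $z$ is selected.

Finally, $B_{L+1}$ selects $m$ unassigned UAVs with improvement 1 each. Hence

$$U(\boldsymbol\xi)=\gamma\Big(\sum_sP_s+Z_L+m\Big).$$

It is also feasible to send each $x_s$ to $A_s$, each $y_{s,l}$ to $B_s$, and $z$ to $B_{L+1}$. Using $m\sum_sQ_s=\sum_sP_s+Z_L$, we get $U^*\ge\gamma(2\sum_sP_s+2Z_L+4m-2)$. Therefore

$$U^*/2-U(\boldsymbol\xi)\ge(m-1)\gamma\qquad\text{on }E_i. \tag{9}$$

*The probability.* Let $i\le m/4$, and consider the average of only the exploration samples of $(y_{s,l},A_s)$. Their number $n$ is deterministic, with $\rho\le n\le2i\rho\le m\rho$. Their mean $\mu=\gamma P_s$ lies in $[1/(2mL),1/2]$. Uniformly in $i,s,l$, as $m\to\infty$,

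$$n\mu(1-\mu)\to\infty,\qquad\gamma\delta\sqrt{\frac{n}{\mu(1-\mu)}}=O\Big(\frac{m^3}{\sqrt L}\Big)\to0.$$

By the Berry–Esseen theorem [13], the distribution function of a standardized binomial variable is within $3/\sqrt{n\mu(1-\mu)}$ of the standard normal one. For large $m$, the average thus exceeds $\mu+\gamma\delta$ with probability at least $1/3$.

For fixed $s$, the $m$ averages are independent. By Hoeffding's inequality, at least $m/4$ of them exceed the threshold, except with probability at most $e^{-m/72}$. Node $A_s$ hosts at most one UAV per exploitation stage, so at most $i-1<m/4$ of the corresponding estimates include exploitation samples. It follows that $\Pr(E_i)\ge1-Le^{-m/72}$.

*The regret.* The total reward in a slot never exceeds $H$. By (9), for large $m$, each exploitation slot in the first $m/4$ epochs contributes at least

$$(m-1)\gamma(1-Le^{-m/72})-HLe^{-m/72}\ge\gamma.$$

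Let $T$ be the last slot of epoch $m/4$. Then

$$\tilde{\mathcal R}(T)\ge\gamma2^{m/4}-\frac m4(T_1+T_2)H.$$

This grows exponentially in $m$. Since $\log_2(T+2)=O(m)$, the right side of (1) grows only polynomially. □

## 6. Conclusions

Under a positive reward gap, the logarithmic regret of DELOFF follows from inequality (8): the last UAV to be moved creates a surplus over half the optimum, and the expected estimation error eventually falls below it. The published additive constant is valid when exploration is scaled to the number of UAVs served by the whole system. When exploration is scaled only to the capacity of one node, the logarithmic term remains valid, but the constant must in general be enlarged. We have not determined its best possible dependence on $N/H_{max}$.
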